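\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,framed}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}
\newtheorem{Theorem}{Theorem}
\newtheorem{Assumption}{Assumption}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\newtheorem{Remark}{Remark}
\newtheorem{Example}{Example}
\newtheorem*{Revisited}{Example 1 (revisited)}
\newcommand{\bE}{\mathbb E}
\newcommand{\bN}{\mathbb N}
\newcommand{\bR}{\mathbb R}
\newcommand{\bbeta}{\boldsymbol\beta}
\newcommand{\btheta}{\boldsymbol\theta}
\newcommand{\bxi}{\boldsymbol\xi}
\newcommand{\bDelta}{\boldsymbol\Delta}
\newcommand{\vh}{\boldsymbol h}
\newcommand{\vy}{\boldsymbol y}
\newcommand{\up}{{\uparrow}}
\newcommand{\dn}{{\downarrow}}
\newcommand{\Proj}{\mathrm{Proj}}
\numberwithin{equation}{section}
\allowdisplaybreaks[1]

\begin{document}
\title{On the Instance-Specific Sharp Rate of Isotonic Regression\\ on Partial Orders: an Excluded-Minor Dichotomy}
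\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Shang recently gave an explicit formula for the order of the expected estimation error of isotonic regression on a chain. The formula makes sense on every finite partial order, and we determine exactly for which minor-closed classes of Hasse diagrams it remains valid. The noise has independent centered coordinates with a common variance and bounded kurtosis. If the Hasse diagram has no $K_{2,t}$ minor, then for every monotone signal and every noise level the ratio of the error to the formula lies between $ct^{-2}$ and $Ct$. This gives explicit instance-specific sharp rates on all oriented trees and all outerplanar diagrams. Conversely, every minor-closed class containing all the graphs $K_{2,t}$ carries $N$-point orders, with $N$ arbitrarily large, on which the ratio is at least $c\sqrt N$. On a series-parallel order the ratio reaches $N/\log N$, the largest possible order of magnitude. On every finite partial order, the formula remains a lower bound, up to a constant, for the error at a constant signal and, under Gaussian noise, for the noise variance times the degrees of freedom at any monotone signal.
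\end{abstract}

\section{Introduction}\label{sec:introduction}

Let $(V,\preceq)$ be a partially ordered set (poset) with $N\in\bN_+$ elements, and let
\[
T=\{\bbeta\in\bR^V:\ \beta_u\leq\beta_v\mbox{ whenever }u\preceq v\}
\]
be its cone of monotone vectors. Let $\bbeta^\star\in T$ be the signal. We observe $\vy=\bbeta^\star+\bxi$, where the coordinates of $\bxi$ are independent and centered, with variance $\sigma_\xi^2>0$. The isotonic regression of $\vy$ is the least squares estimator (LSE) $\hat\bbeta=\Proj_T[\vy]$. We look for a quantity $r_\star^2$, obtained from $(V,\preceq)$, $\bbeta^\star$ and $\sigma_\xi$ by counting, such that
\begin{equation}\label{eq:goal}
\bE\|\hat\bbeta-\bbeta^\star\|_2^2\asymp r_\star^2\qquad\mbox{for every }\bbeta^\star\in T\mbox{ and every }\sigma_\xi>0.
\end{equation}

Isotonic regression on a poset is a classical estimator \cite{BBBB72,RWD88}. On a chain, worst-case and adaptive bounds on its error are well understood \cite{MW00,Zha02,CGS15,Bel18}. For Gaussian noise and any convex constraint, Chatterjee \cite{Cha14} described the error through a localized Gaussian width, which then has to be estimated. An explicit answer to \eqref{eq:goal} on chains was found by Shang \cite{Sha26}. We write it in a form that is meaningful on any poset. For $v\in V$ and $r\geq0$, define the upper and lower \emph{windows}
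\[
W_v^+(r)=\{u\succeq v:\ \beta_u^\star-\beta_v^\star\leq r\},\qquad W_v^-(r)=\{u\preceq v:\ \beta_v^\star-\beta_u^\star\leq r\},
\]
and set
\begin{equation}\label{eq:rate}
k_{\star,v}^\pm=\max\Bigl\{k\in\bN_+:\ \bigl|W_v^\pm(\sigma_\xi/\sqrt k)\bigr|\geq k\Bigr\},\qquad
r_\star^2=\sigma_\xi^2\sum_{v\in V}\Bigl(\frac1{k_{\star,v}^+}+\frac1{k_{\star,v}^-}\Bigr).
\end{equation}

\begin{Theorem}[\cite{Sha26}, Theorem 6]\label{theo:shang}
If $V$ is a chain and $\bxi$ is Gaussian, then $cr_\star^2\leq\bE\|\hat\bbeta-\bbeta^\star\|_2^2\leq10r_\star^2$ for all $\bbeta^\star\in T$ and $\sigma_\xi>0$, where $c>0$ is an absolute constant.
\end{Theorem}

The proof in \cite{Sha26} uses the max-min formula over intervals, and that paper raises the question of going beyond total orders, to multivariate isotonic regression. Some restriction on the order is needed. On a cubic lattice of dimension $d\geq3$ with a constant signal, \eqref{eq:rate} is of order $\sigma_\xi^2\log^dN$, whereas Han, Wang, Chatterjee and Samworth \cite{HWCS19} showed that the error is at least $c_d\sigma_\xi^2N^{1-2/d}$. On the other hand, even trees are not covered by the chain case.

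\begin{Example}\label{example:caterpillar}
Take a chain of $n$ elements, the spine. Above each of $\ell$ distinct spine elements attach one new maximal element. Let $\bbeta^\star$ increase by $a\geq0$ at each step of the spine, and give each new element the value of its parent. The max-min formula now ranges over exponentially many upper sets. One can cut the tree into chains and add up their rates, but the sum depends on the cuts, and it gives no lower bound because the pieces interact.
\end{Example}

The nearest results beyond chains are of a different kind. The bounds of \cite{CGS18,HWCS19} are worst-case and adaptive rates on lattices and random designs, up to logarithmic factors. Deng and Zhang \cite{DZ20} use local block sizes related to $k^\pm_{\star,v}$ to bound the error of block estimators on graphs from above. The works \cite{CL18,Wan26} study worst-case rates for flows on trees, which form a different cone. We know of no earlier explicit solution of \eqref{eq:goal} for general trees. This work establishes the following.
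\begin{framed}
On a minor-closed class of Hasse diagrams, the rate \eqref{eq:rate} is sharp for all monotone signals, with constants depending only on the class, if and only if the class omits some $K_{2,t}$. Otherwise it fails by a polynomial factor.
\end{framed}

\subsection{Structure of this work}
Section~\ref{sec:main} states the results, gives examples and describes the proof strategy. Section~\ref{sec:analysis} proves the matching upper and lower bounds. The counterexamples and the remaining consequences are proved in Appendix~\ref{sec:remaining}, and two probabilistic lemmas are proved in Appendix~\ref{sec:auxiliary}.

\subsection{Notation}
Put $\up v=\{u:u\succeq v\}$ and $\dn v=\{u:u\preceq v\}$. A set $U$ is an \emph{upper set} if $\up v\subset U$ for all $v\in U$, and lower sets are defined dually. Subsets of $V$ carry the induced order. An \emph{antichain} is a set of pairwise incomparable elements, and the \emph{width} of a set is the largest size of an antichain in it. For $A\subset V$ we write $\xi(A)=\sum_{v\in A}\xi_v$, and similarly for other weights.

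The \emph{Hasse diagram} is the undirected graph on $V$ joining $u\prec v$ when no element lies strictly between them. A graph has a \emph{$K_{2,t}$ minor} if it contains disjoint nonempty connected vertex sets $X,Y,Z_1,\dots,Z_t$ such that each $Z_i$ is adjacent to both $X$ and $Y$. A class of graphs is \emph{minor-closed} if it is stable under deleting vertices, deleting edges and contracting edges. The constants $c,C>0$, and those implicit in $\lesssim,\gtrsim,\asymp$, depend only on the parameter $\kappa$ of Assumption~\ref{ass:noise}.

\section{Main Results}\label{sec:main}

The following assumption is in force throughout. Gaussian noise satisfies it with $\kappa=3$.
\begin{Assumption}\label{ass:noise}
The variables $(\xi_v)_{v\in V}$ are independent, with $\bE\xi_v=0$, $\bE\xi_v^2=\sigma_\xi^2$ and $\bE\xi_v^4\leq\kappa\sigma_\xi^4$ for some $\kappa\geq3$.
\end{Assumption}

\paragraph{Diagrams without a $K_{2,t}$ minor.} Forests have no $K_{2,2}$ minor, and outerplanar graphs have no $K_{2,3}$ minor. The next theorem therefore covers them, however their edges are oriented.

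\begin{Theorem}\label{theo:main}
Let $t\geq2$, and suppose that the Hasse diagram of $V$ has no $K_{2,t}$ minor. Then, for every $\bbeta^\star\in T$ and every $\sigma_\xi>0$,
\[
\frac{c}{t^2}\,r_\star^2\leq\bE\|\hat\bbeta-\bbeta^\star\|_2^2\leq Ct\,r_\star^2 .
\]
\end{Theorem}

Call $V$ a \emph{rooted forest} if every $\dn v$ is a chain. In this case the upper windows alone determine the rate.

\begin{Corollary}\label{coro:rooted}
If $V$ is a rooted forest, then $\bE\|\hat\bbeta-\bbeta^\star\|_2^2\asymp\sigma_\xi^2\sum_{v\in V}1/k_{\star,v}^+$ for every $\bbeta^\star\in T$ and $\sigma_\xi>0$. In particular, the statistical dimension \cite{ALMT14} of $T$ is of order $\sum_{v\in V}1/|\up v|$, the sum of the reciprocal subtree sizes.
\end{Corollary}

\paragraph{The obstruction.} The excluded minor cannot be dispensed with.

\begin{Theorem}\label{theo:obstruction}
Let $\bbeta^\star$ be constant.
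\begin{enumerate}
\item For every $q\in\bN_+$ there is a poset with $N=q^2+2q+2$ elements, whose Hasse diagram is a subgraph of $K_{2,N-2}$, on which $\bE\|\hat\bbeta-\bbeta^\star\|_2^2\geq c\sqrt N\,r_\star^2$.
\item For every $t\geq2$ there is a series-parallel poset with $N=3t$ elements, whose Hasse diagram has no $K_{2,t+1}$ minor, on which $\bE\|\hat\bbeta-\bbeta^\star\|_2^2\geq c\frac{N}{\log N}\,r_\star^2$.
\end{enumerate}
Moreover, $\bE\|\hat\bbeta-\bbeta^\star\|_2^2\leq\frac{N}{2\log(N+1)}\,r_\star^2$ on every $N$-point poset and for every monotone signal.
\end{Theorem}

By item~\emph{2}, the factor $t$ in Theorem~\ref{theo:main} can be improved by at most a logarithm. The two theorems together give the dichotomy.

\begin{Corollary}\label{coro:dichotomy}
Let $\mathcal G$ be a minor-closed class of graphs. Exactly one of the following holds.
\begin{enumerate}
\item Some $K_{2,t}$ is not in $\mathcal G$. Then $\bE\|\hat\bbeta-\bbeta^\star\|_2^2/r_\star^2$ lies between two positive constants depending only on $\mathcal G$ and $\kappa$, for all posets with Hasse diagram in $\mathcal G$, all monotone signals and all noise levels.
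\item Every $K_{2,t}$ is in $\mathcal G$. Then there are $N$-point posets with Hasse diagram in $\mathcal G$, with $N$ arbitrarily large, on which this ratio is at least $c\sqrt N$ at every constant signal.
\end{enumerate}
\end{Corollary}

\paragraph{Arbitrary partial orders.} One inequality needs no assumption on the diagram.

\begin{Theorem}\label{theo:universal}
For every finite poset, every $\bbeta^\star\in T$ and every $\sigma_\xi>0$, we have $\bE\langle\bxi,\hat\bbeta-\bbeta^\star\rangle\geq cr_\star^2$. Consequently:
\begin{enumerate}
\item If $\bbeta^\star$ is constant, then $\bE\|\hat\bbeta-\bbeta^\star\|_2^2\geq c\sigma_\xi^2\sum_{v\in V}\bigl(|\up v|^{-1}+|\dn v|^{-1}\bigr)$.
\item If $\bxi$ is Gaussian and $D$ is the number of distinct coordinates of $\hat\bbeta$, then $\sigma_\xi^2\,\bE D\geq cr_\star^2$. If the Hasse diagram also has no $K_{2,t}$ minor, then $\sigma_\xi^2\,\bE D\leq Ct\,r_\star^2$.
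\end{enumerate}
\end{Theorem}

\subsection{Examples}

\begin{Revisited}
Each attached element has $k^+_{\star,v}=1$. Let $v$ be the $j$-th spine element from the top. Then $|W_v^+(r)|$ lies between $p$ and $2p$, where $p=\min\{j,1+\lfloor r/a\rfloor\}$ and $p=j$ if $a=0$. Hence $k_{\star,v}^+\asymp\min\{j,\max\{1,(\sigma_\xi/a)^{2/3}\}\}$, and Corollary~\ref{coro:rooted} gives
\[
\bE\|\hat\bbeta-\bbeta^\star\|_2^2\asymp\sigma_\xi^2\Bigl(\ell+\log(en)+n\min\bigl\{1,(a/\sigma_\xi)^{2/3}\bigr\}\Bigr).
\]
The positions of the attached elements do not affect the rate. For $a=0$ and evenly spaced branch points, cutting the spine at those points would give the larger value $\sigma_\xi^2\,\ell\log(en/\ell)$.
\end{Revisited}

\begin{Example}
On the $n\times n$ lattice, $\sum_v|\up v|^{-1}=(\sum_{j\leq n}1/j)^2$. Item~\emph{1} of Theorem~\ref{theo:universal} therefore contains the lower bound of order $\sigma_\xi^2\log^2n$ proved for constant signals in \cite{HWCS19}.
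\end{Example}

\subsection{Comments}

\begin{Remark}
If the order is generated by a directed acyclic graph, its Hasse diagram is a subgraph of the underlying undirected graph. It is then enough to check the hypothesis of Theorem~\ref{theo:main} on that graph. For chains, Theorem~\ref{theo:main} extends Theorem~\ref{theo:shang}, with unspecified constants, to noise with four moments.
\end{Remark}

We do not use the max-min formula. We study the decrease in the residual sum of squares achieved by the fit, which is the likelihood ratio statistic of \cite{Han23} and is closely related to the functional of \cite{Cha14}. The proof has three steps.

The first step bounds this statistic by the widths of certain slabs of $V$. It combines the classical level-set decomposition of isotonic regression with Dilworth's theorem. The second step is the only place where the diagram is used. If many incomparable elements have windows that overlap both above and below, they form a $K_{2,t}$ minor. Otherwise there are many disjoint windows, and each of them accounts for a share of $r_\star^2$.

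The third step bounds the statistic from below on every poset. It rests on a bound for the expected maximum of the noise over upper sets. Comparing the statistic at two noise levels then gives the lower bound on the error itself.

\section{Our analysis: proof of Theorem~\ref{theo:main}}\label{sec:analysis}

\subsection{Preliminaries}

By scaling we take $\sigma_\xi=1$, and we write $\bbeta$ for $\bbeta^\star$. For $\varepsilon\in(0,1]$ let
\[
L(\varepsilon)=\sup_{\btheta\in T}\bigl\{2\varepsilon\langle\bxi,\btheta-\bbeta\rangle-\|\btheta-\bbeta\|_2^2\bigr\}.
\]
By \emph{duality} we mean reversing the order and replacing $(\bbeta,\bxi)$ by $(-\bbeta,-\bxi)$. This preserves Assumption~\ref{ass:noise}, the Hasse diagram and $L$, and it exchanges upper and lower windows.

The map $r\mapsto r^2|W_v^\pm(r)|$ is increasing and right-continuous. It tends to $0$ at $0$ and is at least $1$ at $r=1$. We may thus define
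\[
h_v^\pm=\min\bigl\{r>0:\ r^2|W_v^\pm(r)|\geq1\bigr\}\in(0,1],\qquad R=\|\vh^+\|_2^2+\|\vh^-\|_2^2 .
\]

\begin{Lemma}\label{lem:h}
We have $(h_v^\pm)^2\leq1/k_{\star,v}^\pm\leq2(h_v^\pm)^2$, so that $R\leq r_\star^2\leq2R$. Moreover, $\bbeta+\vh^+\in T$.
\end{Lemma}
\begin{proof}[Proof of Lemma~\ref{lem:h}]
With $k=k_{\star,v}^\pm$, we have $|W_v^\pm(k^{-1/2})|\geq k$ and $|W_v^\pm((k+1)^{-1/2})|<k+1$. Hence $(k+1)^{-1}<(h_v^\pm)^2\leq k^{-1}$, which gives the first claim.

Next, let $u\preceq v$ and $r=\beta_v-\beta_u+h_v^+\geq h_v^+$. Then $W_u^+(r)\supset W_v^+(h_v^+)$, so $r^2|W_u^+(r)|\geq1$ and $h_u^+\leq r$. This says that $\beta_u+h_u^+\leq\beta_v+h_v^+$.
\end{proof}

\begin{Lemma}\label{lem:L}
Let $\bDelta=\hat\bbeta-\bbeta$. For every $\varepsilon\in(0,1]$,
\[
\|\bDelta\|_2^2\leq\langle\bxi,\bDelta\rangle\leq L(1)\leq2\langle\bxi,\bDelta\rangle,\qquad\mbox{and}\qquad\|\bDelta\|_2^2\geq\varepsilon L(1)-L(\varepsilon).
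\]
\end{Lemma}
\begin{proof}[Proof of Lemma~\ref{lem:L}]
The projection inequality gives $\|\bDelta\|_2^2\leq\langle\bxi,\bDelta\rangle$, and $L(1)=2\langle\bxi,\bDelta\rangle-\|\bDelta\|_2^2$. This proves the first three inequalities. Taking $\btheta=\hat\bbeta$ in the definition of $L(\varepsilon)$ gives $L(\varepsilon)\geq2\varepsilon\langle\bxi,\bDelta\rangle-\|\bDelta\|_2^2\geq\varepsilon L(1)-\|\bDelta\|_2^2$.
\end{proof}

\subsection{From level sets to antichains}

Let $\mathcal D=\{1,\frac12,\frac14,\dots\}$. Given any $\vh\in(0,1]^V$, define for $\rho\in\mathcal D$ and $s\in\bR$
\[
\omega_\rho(s)=\mbox{width of }\{v:\ s-\rho\leq\beta_v\leq s,\ h_v\leq\rho\},\qquad
\Omega(\vh)=\sum_{\rho\in\mathcal D}\frac1\rho\int_\bR\omega_\rho(s)\,\mathrm ds .
\]

\begin{Proposition}\label{prop:chains}
On every finite poset, for all $\vh\in(0,1]^V$, $\varepsilon\in(0,1]$ and $\delta\in(0,\frac12]$,
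\[
\bE L(\varepsilon)\lesssim\frac{\varepsilon^2}{\delta}\,\Omega(\vh)+\varepsilon\sqrt{\delta\,\Omega(\vh)}\,\|\vh\|_2 .
\]
\end{Proposition}
\begin{proof}[Proof of Proposition~\ref{prop:chains}]
For $\btheta\in T$ and $v\in V$, the quantity $2\varepsilon\xi_v(\theta_v-\beta_v)-(\theta_v-\beta_v)^2$ equals
\[
2\int_\bR\Bigl[\mathbf 1_{\{\beta_v\leq s<\theta_v\}}\bigl(\varepsilon\xi_v-(s-\beta_v)\bigr)+\mathbf 1_{\{\theta_v<s\leq\beta_v\}}\bigl(-\varepsilon\xi_v-(\beta_v-s)\bigr)\Bigr]\mathrm ds .
\]
The set $\{v:\theta_v>s\}$ is an upper set and $\{v:\theta_v<s\}$ is a lower set. Hence $L(\varepsilon)\leq2\int(M^+(s)+M^-(s))\,\mathrm ds$, where
\[
M^+(s)=\max_{U\text{ upper set}}\ \sum_{v\in U,\ \beta_v\leq s}(\varepsilon\xi_v-g_v),\qquad g_v=s-\beta_v,
\]
and $M^-$ is the dual quantity. Duality leaves $\Omega(\vh)$ unchanged, so it suffices to bound $\int\bE M^+$.

Fix $s$, and consider a set $Q\subset\{v:\beta_v\leq s\}$ of width at most $\omega$. By Dilworth's theorem \cite{Dil50}, $Q$ is a disjoint union of at most $\omega$ chains. An upper set meets each chain in a final segment. Apply Lemma~\ref{lem:walk} to each chain, read from the top, and use the Cauchy--Schwarz inequality for the first bound. This gives
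\begin{equation}\label{eq:group}
\bE\max_U\sum_{v\in U\cap Q}(\varepsilon\xi_v-g_v)\lesssim
\begin{cases}
\varepsilon\sqrt{\omega|Q|}&\mbox{always},\\
\varepsilon^2\omega\min\{g^{-1},g^{-3}\}&\mbox{if }g_v\geq g>0\mbox{ on }Q.
\end{cases}
\end{equation}
We partition $\{v:\beta_v\leq s\}$ into the sets
\begin{align*}
Q'_\rho&=\{v:\ \rho/2<\max\{g_v,h_v\}\leq\rho,\ g_v>\delta\rho\},&&\rho\in\mathcal D,\\
Q''_\rho&=\{v:\ \rho/2<\max\{g_v,h_v\}\leq\rho,\ 0\leq g_v\leq\delta\rho\},&&\rho\in\mathcal D,\\
F_j&=\{v:\ j<g_v\leq j+1\},&&j\in\bN_+ .
\end{align*}
The widths of $Q'_\rho$ and $Q''_\rho$ are at most $\omega_\rho(s)$, and that of $F_j$ is at most $\omega_1(s-j)$. Write $n_\rho(s)=|Q''_\rho|$. Then \eqref{eq:group} yields
\[
\bE M^+(s)\lesssim\varepsilon^2\sum_{\rho\in\mathcal D}\frac{\omega_\rho(s)}{\delta\rho}+\varepsilon\sum_{\rho\in\mathcal D}\sqrt{\omega_\rho(s)n_\rho(s)}+\varepsilon^2\sum_{j\geq1}\frac{\omega_1(s-j)}{j^3}.
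\]
The first and third terms integrate to at most $C\varepsilon^2\Omega(\vh)/\delta$.

Since $\delta\leq\frac12$, every $v\in Q''_\rho$ has $\rho/2<h_v\leq\rho$. A given $v$ belongs to $Q''_\rho$ only for $s$ in an interval of length $\delta\rho$. Therefore $\sum_\rho\rho\int n_\rho\leq4\delta\|\vh\|_2^2$. By the Cauchy--Schwarz inequality, the second term integrates to at most $2\varepsilon\sqrt{\delta\,\Omega(\vh)}\,\|\vh\|_2$.
\end{proof}

\subsection{Antichains under an excluded minor}

This subsection is deterministic. Its goal is the following bound.

\begin{Proposition}\label{prop:width}
Suppose that the Hasse diagram has no $K_{2,t}$ minor, and let $h_v=\max\{h_v^+,h_v^-\}$. Then $\Omega(\vh)\leq20\cdot2^{10}\,tR$.
\end{Proposition}

We need two lemmas. The first extracts disjoint windows from an antichain.

\begin{Lemma}\label{lem:minor}
Suppose that the Hasse diagram $G$ has no $K_{2,t}$ minor. Let $A$ be an antichain and $r>0$. There are $A^+,A^-\subset A$ such that the windows $(W_v^+(r))_{v\in A^+}$ are pairwise disjoint, the windows $(W_v^-(r))_{v\in A^-}$ are pairwise disjoint, and $|A|\leq t(|A^+|+|A^-|)$.
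\end{Lemma}
\begin{proof}[Proof of Lemma~\ref{lem:minor}]
We omit $r$ from the notation. Let $A^+$ be a maximal subset of $A$ with pairwise disjoint upper windows. Let $A^-$ be a maximal subset of $A\setminus A^+$ with pairwise disjoint lower windows. Put $A'=A\setminus(A^+\cup A^-)$.

Every window is connected in $G$. Indeed, since $\bbeta$ is monotone, an upward path from $u$ to an element of $W_u^+$ stays in $W_u^+$.

Let $v\in A'$. By maximality, there are $u\in A^+$ and $x\in W_v^+\cap W_u^+$. We have $x\neq v$, because $u$ and $v$ are incomparable. Choose an upward path in $G$ from $v$ to $x$, and let $\pi_v^+$ be its vertex set without $v$. This set is connected, is adjacent to $v$, and meets $W_u^+$. Define $\pi_v^-$ dually, and let
\[
X^\pm=\bigcup_{u\in A^\pm}W_u^\pm\ \cup\ \bigcup_{v\in A'}\pi_v^\pm .
\]
The subgraph induced on $X^\pm$ has at most $|A^\pm|$ components. Each element of $X^+$ is in $A^+$ or strictly above an element of $A$. Each element of $X^-$ is in $A^-$ or strictly below an element of $A$. As $A$ is an antichain, $X^+$, $X^-$ and $A'$ are pairwise disjoint.

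Form a multigraph $\Gamma$ whose nodes are the components of $X^+$ and those of $X^-$. Each $v\in A'$ is an edge of $\Gamma$, joining the node containing $\pi_v^+$ to the node containing $\pi_v^-$. Thus $\Gamma$ has $p\leq|A^+|+|A^-|$ nodes and no loops. Fix a spanning tree in each component of $\Gamma$.

Deleting one tree edge splits its tree into two subtrees. For each subtree, take the union of its nodes and its edges, viewed as sets of vertices of $G$. This gives two disjoint connected sets in $G$. Every edge of $\Gamma$ between the two subtrees is a vertex of $G$ that lies in neither set and is adjacent to both. There are at most $t-1$ such edges, since $G$ has no $K_{2,t}$ minor.

Every edge of $\Gamma$ crosses at least one of these splits, and there are at most $p$ splits. Hence $|A'|\leq(t-1)p$, and the lemma follows.
\end{proof}

The second lemma charges each window to $R$. For $\rho\in\mathcal D$ define the weights
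\[
\mu_\rho^\pm(x)=\rho^{-1/2}\min\{h_x^\pm,\rho\}^{5/2}.
\]
Summing separately over $\rho\geq h_x^\pm$ and $\rho<h_x^\pm$, we find
\begin{equation}\label{eq:budget}
\sum_{\rho\in\mathcal D}\mu_\rho^\pm(x)\leq\Bigl(\frac1{1-2^{-1/2}}+\frac43\Bigr)(h_x^\pm)^2\leq5(h_x^\pm)^2 .
\end{equation}

\begin{Lemma}\label{lem:mass}
On every finite poset, if $\rho\in\mathcal D$ and $h_v^\pm\leq\rho$, then $\mu_\rho^\pm\bigl(W_v^\pm(3\rho)\bigr)\geq2^{-10}$.
\end{Lemma}
\begin{proof}[Proof of Lemma~\ref{lem:mass}]
By duality we treat the sign $+$, which we drop from the notation. The claim is vacuous for $\rho<\min_xh_x$. By induction, we may therefore assume it for $\rho'=\rho/16$.

Start from $x_0=v$. If $\beta_{x_i}\leq\beta_v+2\rho$ and $W_{x_i}(h_{x_i})$ contains some $x\neq x_i$ with $h_x\leq\rho'$, let $x_{i+1}$ be such an $x$. Otherwise stop. Since $x_0\prec x_1\prec\cdots$, we stop at some $x_m$.
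\begin{enumerate}
\item Suppose that $\beta_{x_m}\leq\beta_v+2\rho$. The set $W=W_{x_m}(h_{x_m})$ lies in $W_v(3\rho)$ and has at least $h_{x_m}^{-2}$ elements. All of its elements $x\neq x_m$ satisfy $h_x>\rho'$.

If $h_{x_m}>\rho'$, then $W$ has at least $\rho^{-2}$ elements with $h_x>\rho'$. If $h_{x_m}\leq\rho'$, it has at least $256\rho^{-2}-1\geq\rho^{-2}$ of them. Each of these has weight $\mu_\rho(x)\geq2^{-10}\rho^2$, and the claim follows.

\item Suppose that $\beta_{x_m}>\beta_v+2\rho$. We have $\beta_{x_1}\leq\beta_v+\rho$, and $\beta_{x_{i+1}}-\beta_{x_i}\leq h_{x_i}\leq\rho'$ for $i\geq1$. For $j\in\{0,1,2,3\}$, put $a_j=\beta_v+\rho+4j\rho'$ and let $z_j$ be the first $x_i$ with $\beta_{x_i}>a_j$. Then $h_{z_j}\leq\rho'$ and $\beta_{z_j}\leq a_j+\rho'$.

On $W_{z_j}(3\rho')$ the signal takes values in $(a_j,a_j+4\rho']$. These four windows are thus disjoint and lie in $W_v(3\rho)$. Each has $\mu_{\rho'}$-weight at least $2^{-10}$ by induction. Since $\mu_\rho\geq\frac14\mu_{\rho'}$, the claim follows.\qedhere
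\end{enumerate}
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:width}]
Let $A$ be an antichain attaining $\omega_\rho(s)$. Apply Lemma~\ref{lem:minor} with $r=3\rho$, and then apply Lemma~\ref{lem:mass} to the disjoint windows obtained. This gives
\[
\omega_\rho(s)\leq2^{10}t\Bigl[\mu_\rho^+\bigl(\{x:\ s-\rho\leq\beta_x\leq s+3\rho\}\bigr)+\mu_\rho^-\bigl(\{x:\ s-4\rho\leq\beta_x\leq s\}\bigr)\Bigr].
\]
Integrating in $s$, we get $\rho^{-1}\int\omega_\rho\leq4\cdot2^{10}t\,[\mu_\rho^+(V)+\mu_\rho^-(V)]$. It remains to sum over $\rho$ and use \eqref{eq:budget}.
\end{proof}

\subsection{End of the proof of the upper side of Theorem~\ref{theo:main}}

The vector $\vh$ of Proposition~\ref{prop:width} satisfies $\|\vh\|_2^2\leq R$. By Propositions~\ref{prop:chains} and~\ref{prop:width}, there is $C_1=C_1(\kappa)\geq1$ such that
\begin{equation}\label{eq:upperL}
\bE L(\varepsilon)\leq C_1\Bigl(\frac{\varepsilon^2t}{\delta}+\varepsilon\sqrt{\delta t}\Bigr)R\qquad\mbox{for all }\varepsilon\in(0,1],\ \delta\in(0,\tfrac12].
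\end{equation}
Take $\varepsilon=1$ and $\delta=\frac12$. Lemmas~\ref{lem:h} and~\ref{lem:L} then give $\bE\|\hat\bbeta-\bbeta\|_2^2\leq\bE L(1)\leq3C_1t\,r_\star^2$.

\subsection{The lower bound on the estimation error}

The key estimate holds for all orders.

\begin{Proposition}\label{prop:lower}
There is $c_1=c_1(\kappa)\in(0,1]$ such that $\bE L(1)\geq c_1R$ for every finite poset and every $\bbeta\in T$.
\end{Proposition}

The lower side of Theorem~\ref{theo:main} follows from it. In \eqref{eq:upperL}, choose
\[
\delta=\frac{c_1^2}{16C_1^2t},\qquad\varepsilon=\frac{c_1\delta}{4C_1t}.
\]
Then $\bE L(\varepsilon)\leq\frac12\varepsilon c_1R$. The last inequality of Lemma~\ref{lem:L} gives
\[
\bE\|\hat\bbeta-\bbeta\|_2^2\geq\varepsilon\,\bE L(1)-\bE L(\varepsilon)\geq\tfrac12\varepsilon c_1R\gtrsim t^{-2}r_\star^2 .
\]

To prove Proposition~\ref{prop:lower}, define for $Q\subset V$
\[
w(Q)=\bE\max\{\xi(U):\ U\mbox{ is an upper set of }Q\}.
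\]
This functional has three elementary properties.
\begin{itemize}
\item[(W1)] \emph{If $Q'\subset Q$, then $w(Q')\leq w(Q)$.} Let $U'$ be a maximizer for $Q'$, chosen as a function of $(\xi_v)_{v\in Q'}$, and let $U$ be its upward closure in $Q$. Then $U\cap Q'=U'$, and $\bE\,\xi(U\setminus Q')=0$ by independence.
\item[(W2)] \emph{If no element of $Q$ is comparable to an element of $Q'$, then $w(Q\cup Q')=w(Q)+w(Q')$.} The two parts of an upper set can be chosen separately.
\item[(W3)] \emph{We have $w(Q)\geq\frac12\sqrt{|Q|/\kappa}$.} Use the upper sets $\emptyset$ and $Q$, together with Lemma~\ref{lem:moment}.
\end{itemize}

The next lemma improves (W3) when each element has few elements above it. The random selection in its second case is the device familiar from the unique coverage problem \cite{DFHS08}.

\begin{Lemma}\label{lem:isolation}
Let $c_0=1/(256e\sqrt\kappa)$. Let $Q$ be a finite poset and $k\geq1$ a real number such that $|\{u\in Q:u\succeq v\}|\leq k$ for all $v\in Q$. Then $w(Q)\geq c_0|Q|/\sqrt k$, for every noise satisfying Assumption~\ref{ass:noise} with $\sigma_\xi=1$.
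\end{Lemma}
\begin{proof}[Proof of Lemma~\ref{lem:isolation}]
We use induction on $\lfloor\log_{16}k\rfloor$. Let $n=|Q|\geq1$ and $d(v)=|\{u\in Q:u\preceq v\}|$. Counting comparable pairs gives $\sum_vd(v)\leq nk$. At least $n/2$ elements therefore have $d(v)\leq2k$, and one of the following cases occurs.
\begin{enumerate}
\item The set $Q'=\{v:d(v)\leq k/16\}$ has at least $n/4$ elements. This forces $k\geq16$, so it does not happen at the base of the induction.

Upper sets of $Q'$ are the complements of its lower sets, and $\bE\,\xi(Q')=0$. Hence $w(Q')$ equals the same functional for the reversed order and the noise $-\bxi$. The reversed order satisfies the hypothesis with $k/16$. By (W1) and induction,
\[
w(Q)\geq w(Q')\geq c_0\frac{n/4}{\sqrt{k/16}}=c_0\frac n{\sqrt k}.
\]

\item At least $n/4$ elements satisfy $k/16<d(v)\leq2k$. Mark each element of $Q$ independently with probability $p=1/(2k)$. For a marked $u$, let $P_u$ be the set of $v\in Q$ such that $u$ is the only marked element with $u\preceq v$. Then $|P_u|\leq k$.

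If $v\in P_u$, $v'\in P_{u'}$ and $v\preceq v'$, then $u\preceq v'$, and so $u=u'$. The sets $P_u$ are thus pairwise incomparable. For every outcome of the marks, (W1)--(W3) give
\[
w(Q)\geq\sum_u\frac{\sqrt{|P_u|}}{2\sqrt\kappa}\geq\frac1{2\sqrt{\kappa k}}\sum_u|P_u| .
\]
An element with $k/16<d(v)\leq2k$ belongs to some $P_u$ with probability
\[
d(v)\,p\,(1-p)^{d(v)-1}\geq\frac1{32}(1-p)^{1/p-1}\geq\frac1{32e}.
\]
Averaging over the marks gives $w(Q)\geq n/(256e\sqrt{\kappa k})$.\qedhere
\end{enumerate}
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Write $\vh=\vh^+$. By duality it suffices to show that $\bE L(1)\gtrsim\|\vh\|_2^2$.

\medskip\noindent\emph{Construction of a competitor.}
The sets $B_s=\{v:\beta_v>s\}$ and $B'_s=\{v:\beta_v+h_v>s\}$ are upper sets, the second by Lemma~\ref{lem:h}. Maximize $\xi(U)$ over the upper sets $U$ with $B_s\subset U\subset B'_s$. Since
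\begin{equation}\label{eq:modular}
\xi(U\cup U')+\xi(U\cap U')=\xi(U)+\xi(U'),
\end{equation}
the maximizers are closed under union. Let $U_s$ be the largest one.

These sets are nested, by a standard lattice argument \cite{Top78}. For $s<s'$, the set $U_s\cup U_{s'}$ is admissible at $s$, and $U_s\cap U_{s'}$ is admissible at $s'$. By \eqref{eq:modular} both are maximizers, and hence $U_{s'}\subset U_s$.

Define $\theta_v=\sup\{s:v\in U_s\}$. Then $\btheta\in T$, $0\leq\theta_v-\beta_v\leq h_v$, and $\langle\bxi,\btheta-\bbeta\rangle=\int\xi(U_s\setminus B_s)\,\mathrm ds$. The admissible sets at $s$ are exactly the unions of $B_s$ with an upper set of $B'_s\setminus B_s$. Therefore, by (W1),
\begin{equation}\label{eq:competitor}
\bE\langle\bxi,\btheta-\bbeta\rangle=\int_\bR w(B'_s\setminus B_s)\,\mathrm ds\geq\int_\bR w(A_s)\,\mathrm ds,\qquad A_s=\Bigl\{v:\ \frac{h_v}4\leq s-\beta_v\leq\frac{h_v}2\Bigr\}.
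\end{equation}

\medskip\noindent\emph{Separation of scales.}
Let $u\preceq v$ both belong to $A_s$. The monotonicity of $\bbeta$ and of $\bbeta+\vh$ gives
\[
\frac{h_v}4\leq s-\beta_v\leq s-\beta_u\leq\frac{h_u}2,\qquad\frac{h_u}2\leq\beta_u+h_u-s\leq\beta_v+h_v-s\leq\frac{3h_v}4 .
\]
So $h_u/h_v\in[\frac12,2]$. For $j\geq0$ let $A_{s,j}=\{v\in A_s:2^{-j-1}<h_v\leq2^{-j}\}$. The sets $A_{s,j}$ with $j$ even are pairwise incomparable, and so are those with $j$ odd. By (W1) and (W2), $w(A_s)\geq\frac12\sum_jw(A_{s,j})$.

If $v\in A_{s,j}$, every $u\in A_s$ with $u\succeq v$ has $\beta_u\leq s\leq\beta_v+h_v/2$. The number of such $u$ is at most $|W_v^+(h_v/2)|$. This is less than $4/h_v^2\leq4^{j+2}$, by the definition of $h_v$. Lemma~\ref{lem:isolation} now gives $w(A_{s,j})\geq c_02^{-j-2}|A_{s,j}|$, and so
\[
w(A_s)\geq\frac{c_0}8\sum_{v\in A_s}h_v .
\]

\medskip\noindent\emph{Conclusion.}
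Each $v$ belongs to $A_s$ for $s$ in an interval of length $h_v/4$. Thus \eqref{eq:competitor} yields $\bE\langle\bxi,\btheta-\bbeta\rangle\geq\lambda\|\vh\|_2^2$, with $\lambda=c_0/32<1$. The vector $\bbeta+\lambda(\btheta-\bbeta)$ belongs to $T$, and $\|\btheta-\bbeta\|_2\leq\|\vh\|_2$. Consequently,
\[
\bE L(1)\geq2\lambda^2\|\vh\|_2^2-\lambda^2\|\vh\|_2^2=\lambda^2\|\vh\|_2^2 .\qedhere
\]
\end{proof}

\section{Summary and Outlook}

The window formula \eqref{eq:rate} gives the order of the error of isotonic regression, for every monotone signal, whenever the Hasse diagram excludes a fixed $K_{2,t}$ minor. Among minor-closed classes this condition is also necessary. In particular, the formula does not extend to all planar diagrams, or even to all diagrams of treewidth two.

Two quantitative questions remain. The best upper constant in Theorem~\ref{theo:main} lies between $ct/\log t$ and $Ct$, and we have not closed this gap. We also do not know the best dependence on $t$ in the lower bound. Beyond the excluded-minor setting, Theorem~\ref{theo:obstruction} shows that the sizes of individual windows must be supplemented by further information, such as how the windows overlap.

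\appendix
\section{Proofs of the remaining results}\label{sec:remaining}

We keep the normalization $\sigma_\xi=1$. For a constant signal, $k_{\star,v}^+=|\up v|$ and $k_{\star,v}^-=|\dn v|$. Moreover, $T-\bbeta=T$ is then a cone, so that
\begin{equation}\label{eq:constant}
\|\hat\bbeta-\bbeta\|_2^2=\langle\bxi,\hat\bbeta-\bbeta\rangle=L(1).
\end{equation}

\subsection{Proof of Theorem~\ref{theo:obstruction} and Corollary~\ref{coro:dichotomy}}

We use the antichain argument of \cite{HWCS19}. Let $\bbeta$ be constant, and suppose that $V$ contains an antichain of size $m$. By (W1)--(W3), $w(V)\geq m/(2\sqrt\kappa)$. Take $\btheta=\bbeta+\lambda\mathbf 1_U$ in $L(1)$, where $U$ is an upper set maximizing $\xi(U)$ and $\lambda=w(V)/N$. With \eqref{eq:constant}, this gives
\begin{equation}\label{eq:antichain}
\bE\|\hat\bbeta-\bbeta\|_2^2\geq2\lambda w(V)-\lambda^2N=\frac{w(V)^2}N\geq\frac{m^2}{4\kappa N}.
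\end{equation}
\begin{enumerate}
\item Stack five antichains, of sizes $q,1,q^2,1,q$, so that each lies entirely below the next. Every edge of the Hasse diagram joins one of the two singletons to one of the other $N-2$ elements. The diagram is therefore a subgraph of $K_{2,N-2}$.

Each middle element has $|\up v|=|\dn v|=q+2$, and every other element contributes at most $2$ to $r_\star^2$. Hence $r_\star^2\leq2q+2(2q+2)\leq10q$. Since $N\leq5q^2$, \eqref{eq:antichain} with $m=q^2$ shows that the error is at least $q^2/(20\kappa)$. The ratio is at least $q/(200\kappa)\gtrsim\sqrt N$.

\item Stack a chain, an antichain and a chain, each with $t$ elements. This order is series-parallel, and its Hasse diagram is $K_{2,t}$ with two pendant paths. A $2$-connected minor of a graph is a minor of one of its blocks. Here every block has at most $t+2$ vertices, so there is no $K_{2,t+1}$ minor.

The antichain contributes $2t/(t+1)\leq2$ to $r_\star^2$, and each chain contributes at most $\frac12+\sum_{j\leq t}1/j$. Hence $r_\star^2\lesssim\log N$. By \eqref{eq:antichain}, the error is at least $t/(12\kappa)$.
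\end{enumerate}

For the last assertion, let the poset and the monotone signal be arbitrary. Projection is $1$-Lipschitz, so the error is at most $\bE\|\bxi\|_2^2=N$. In a linear extension of the order, the $i$-th element from the top has $k_{\star,v}^+\leq|\up v|\leq i$. Together with the dual bound, this gives $r_\star^2\geq2\sum_{i\leq N}1/i\geq2\log(N+1)$. Theorem~\ref{theo:obstruction} is proved.

We turn to Corollary~\ref{coro:dichotomy}. If $K_{2,t}\notin\mathcal G$, then no graph in $\mathcal G$ has a $K_{2,t}$ minor, and Theorem~\ref{theo:main} applies with $\max\{t,2\}$. Otherwise $\mathcal G$ contains every subgraph of every $K_{2,t}$, and item~\emph{1} of Theorem~\ref{theo:obstruction} applies.\qed

\subsection{Proof of Theorem~\ref{theo:universal}}

Lemmas~\ref{lem:h} and~\ref{lem:L} and Proposition~\ref{prop:lower} give $\bE\langle\bxi,\hat\bbeta-\bbeta\rangle\geq\frac12\bE L(1)\geq\frac14c_1r_\star^2$. Item~\emph{1} follows from \eqref{eq:constant}.

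For item~\emph{2}, we use the degrees-of-freedom identity \cite{MW00,CLS20}. For standard Gaussian noise, it states that $\bE\langle\bxi,\hat\bbeta-\bbeta\rangle$ equals the expected number of connected blocks on which $\hat\bbeta$ is constant. On each block $\hat\bbeta$ equals the average of $\vy$. These averages are almost surely distinct, so the number of blocks is $D$. This proves the lower bound. The upper bound follows from $\langle\bxi,\hat\bbeta-\bbeta\rangle\leq L(1)$ and \eqref{eq:upperL}.\qed

\subsection{Proof of Corollary~\ref{coro:rooted}}

In a rooted forest each element covers at most one element, so the Hasse diagram has no cycle. Theorem~\ref{theo:main} applies with $t=2$. By Lemma~\ref{lem:h}, it remains to show that $R\lesssim\|\vh^+\|_2^2$.

Incomparable elements of a rooted forest have disjoint upper windows. For $\vh=\vh^+$, Lemma~\ref{lem:mass} therefore gives directly
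\[
\omega_\rho(s)\leq2^{10}\mu_\rho^+\bigl(\{x:\ s-\rho\leq\beta_x\leq s+3\rho\}\bigr).
\]
By \eqref{eq:budget}, $\Omega(\vh^+)\lesssim\|\vh^+\|_2^2$. Propositions~\ref{prop:lower} and~\ref{prop:chains} then give $R\lesssim\bE L(1)\lesssim\|\vh^+\|_2^2$. The statistical dimension is the error at $\bbeta=\boldsymbol0$ under standard Gaussian noise, which gives the last assertion.\qed

\section{Auxiliary lemmas}\label{sec:auxiliary}

Let $\zeta_1,\dots,\zeta_n$ be independent and centered, with variance $1$ and fourth moments at most $\kappa$, where $\kappa\geq3$. Put $S_0=0$ and $S_j=\zeta_1+\dots+\zeta_j$.

\begin{Lemma}\label{lem:moment}
We have $\bE S_n^4\leq\kappa n^2$ and $\bE(S_n)_+\geq\frac12\sqrt{n/\kappa}$.
\end{Lemma}
\begin{proof}[Proof of Lemma~\ref{lem:moment}]
Expanding the power gives $\bE S_n^4\leq\kappa n+3n(n-1)\leq\kappa n^2$. By H\"older's inequality, $n=\bE S_n^2\leq(\bE|S_n|)^{2/3}(\bE S_n^4)^{1/3}$. Finally, $\bE(S_n)_+=\frac12\bE|S_n|$, because $S_n$ is centered.
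\end{proof}

\begin{Lemma}\label{lem:walk}
We have $\bE\max_{0\leq j\leq n}S_j\leq2\sqrt n$. For all $g>0$ and $\varepsilon\in(0,1]$,
\[
\bE\max_{0\leq j\leq n}(\varepsilon S_j-gj)\lesssim\varepsilon^2\min\{g^{-1},g^{-3}\}.
\]
\end{Lemma}
\begin{proof}[Proof of Lemma~\ref{lem:walk}]
Let $S_m^*=\max_{j\leq\min\{m,n\}}|S_j|$. Doob's inequality and Lemma~\ref{lem:moment} give $\bE S_m^*\leq2\sqrt m$ and $\bE(S_m^*)^4\leq4\kappa m^2$. This proves the first claim.

For the second, group the indices into ranges $m\leq j<2m$, with $m\in\{1,2,4,\dots\}$. Since $(x-a)_+\leq x^4/a^3$ for $x\geq0$ and $a>0$,
\[
\bE\max_{0\leq j\leq n}(S_j-gj)\leq\sum_m\bE(S_{2m}^*-gm)_+\lesssim\sum_m\min\Bigl\{\sqrt m,\frac1{g^3m}\Bigr\}\lesssim\min\{g^{-1},g^{-3}\}.
\]
In the last step, for $g<1$, we split the sum at $m=g^{-2}$. Apply this bound with $g/\varepsilon$ in place of $g$, multiply by $\varepsilon$, and use $\varepsilon^4\leq\varepsilon^2$.
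\end{proof}

\begin{thebibliography}{HWCS19}
\bibitem[ALMT14]{ALMT14} D. Amelunxen, M. Lotz, M. B. McCoy and J. A. Tropp. Living on the edge: phase transitions in convex programs with random data. \emph{Inf. Inference}, 3, 2014.
\bibitem[BBBB72]{BBBB72} R. E. Barlow, D. J. Bartholomew, J. M. Bremner and H. D. Brunk. \emph{Statistical Inference under Order Restrictions}. Wiley, 1972.
\bibitem[Bel18]{Bel18} P. C. Bellec. Sharp oracle inequalities for least squares estimators in shape restricted regression. \emph{Ann. Statist.}, 46, 2018.
\bibitem[CGS15]{CGS15} Sabyasachi Chatterjee, A. Guntuboyina and B. Sen. On risk bounds in isotonic and other shape restricted regression problems. \emph{Ann. Statist.}, 43, 2015.
\bibitem[CGS18]{CGS18} Sabyasachi Chatterjee, A. Guntuboyina and B. Sen. On matrix estimation under monotonicity constraints. \emph{Bernoulli}, 24, 2018.
\bibitem[Cha14]{Cha14} Sourav Chatterjee. A new perspective on least squares under convex constraint. \emph{Ann. Statist.}, 42, 2014.
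\bibitem[CL18]{CL18} Sabyasachi Chatterjee and J. Lafferty. Denoising flows on trees. \emph{IEEE Trans. Inform. Theory}, 64, 2018.
\bibitem[CLS20]{CLS20} X. Chen, Q. Lin and B. Sen. On degrees of freedom of projection estimators with applications to multivariate nonparametric regression. \emph{J. Amer. Statist. Assoc.}, 115, 2020.
\bibitem[DFHS08]{DFHS08} E. D. Demaine, U. Feige, M. Hajiaghayi and M. R. Salavatipour. Combination can be hard: approximability of the unique coverage problem. \emph{SIAM J. Comput.}, 38, 2008.
\bibitem[Dil50]{Dil50} R. P. Dilworth. A decomposition theorem for partially ordered sets. \emph{Ann. of Math.}, 51, 1950.
\bibitem[DZ20]{DZ20} H. Deng and C.-H. Zhang. Isotonic regression in multi-dimensional spaces and graphs. \emph{Ann. Statist.}, 48, 2020.
\bibitem[Han23]{Han23} Q. Han. Noisy linear inverse problems under convex constraints: exact risk asymptotics in high dimensions. \emph{Ann. Statist.}, 51, 2023.
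\bibitem[HWCS19]{HWCS19} Q. Han, T. Wang, Sabyasachi Chatterjee and R. J. Samworth. Isotonic regression in general dimensions. \emph{Ann. Statist.}, 47, 2019.
\bibitem[MW00]{MW00} M. Meyer and M. Woodroofe. On the degrees of freedom in shape-restricted regression. \emph{Ann. Statist.}, 28, 2000.
\bibitem[RWD88]{RWD88} T. Robertson, F. T. Wright and R. L. Dykstra. \emph{Order Restricted Statistical Inference}. Wiley, 1988.
\bibitem[Sha26]{Sha26} Z. Shang. On the instance-specific sharp rates for constrained least squares estimators in the sequence model. arXiv:2611.11959, 2026.
\bibitem[Top78]{Top78} D. M. Topkis. Minimizing a submodular function on a lattice. \emph{Oper. Res.}, 26, 1978.
\bibitem[Wan26]{Wan26} S. Wang. The minimax rate of denoising flows on trees. arXiv:2609.14091, 2026.
\bibitem[Zha02]{Zha02} C.-H. Zhang. Risk bounds in isotonic regression. \emph{Ann. Statist.}, 30, 2002.
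\end{thebibliography}
\end{document}
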